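# On the Topological Stability and the Error Bounds of Linear Systems with a Nonconvex Exact Constraint Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies a possibly infinite linear system whose solutions must lie in a fixed closed set $X\subset\mathbb R^n$. When $X$ is not convex, consistency under all small perturbations of the coefficients does not give a Lipschitz error bound. We derive such a bound from the topology of the feasible set in two situations. In the first, the data are semialgebraic (or definable), and perturbations of size less than $\rho$ preserve the Euler characteristic of the feasible set. In the second, $X$ is an arbitrary closed set, and the corresponding feasible sets are uniformly bounded and homeomorphic to one compact topological manifold. In both cases the bound is explicit and has the optimal factor $1/\rho$. For definable data and freely perturbed right-hand sides, we also characterize the spaces of matrix perturbations for which a constant Euler characteristic forces lower semicontinuity.

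**Key words** Topological stability, error bounds, linear systems, Euler characteristic, semi-infinite programming

## 1 Introduction

We consider a nonempty closed set $X\subset\mathbb R^n$, which collects the constraints that are known exactly, and a nominal system
$$\sigma=\{a_t'x\ge b_t,\ t\in W;\ a_t'x=b_t,\ t\in E\}.$$
The index sets $W$ and $E$ are disjoint and may be infinite, and $T:=W\cup E\neq\emptyset$. Following Amaya and Goberna [2], we write $F^X$ for the set of solutions of $\sigma$ in $X$. A perturbed system $\sigma_1$ has the same index sets, coefficients $(c_t,d_t)$ and feasible set $F_1^X$, and
$$d(\sigma_1,\sigma):=\sup_{t\in T}\|(c_t,d_t)-(a_t,b_t)\|_\infty .$$
The *residual* of a point $x$ is
$$r(x,\sigma):=\sup\{0;\ b_t-a_t'x,\ t\in W;\ |a_t'x-b_t|,\ t\in E\}.$$
The system is *stably consistent* if $F_1^X\ne\emptyset$ for all $\sigma_1$ near $\sigma$. It is *topologically stable* if $F_1^X$ is homeomorphic to $F^X$ for all $\sigma_1$ near $\sigma$. The homeomorphisms need not be close to the identity or depend continuously on $\sigma_1$.

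In the classical context ($X=\mathbb R^n$, $E=\emptyset$), the main stability properties of a consistent system coincide. Stable consistency is equivalent to lower semicontinuity of the feasible set and to a Lipschitz error bound [10], and also, for bounded feasible sets, to topological stability [9]. The error bound goes back to Robinson [18], who allowed a convex set $X$. Renegar [17] expressed its constant through the distance to inconsistency.

Amaya and Goberna [2] studied stable consistency for a general $X$. They proposed extending the remaining concepts, among them topological behavior and error bounds, to that context. Semicontinuity was then treated in [1]. Without convexity, however, stable consistency gives no Lipschitz error bound (Example 1).

The purpose of this paper is to show that the topology of the feasible set does give one. Measuring distances with $\|\cdot\|_1$, we prove that
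$$d(x,F^X)\le\frac{\max\{1,\|x\|_1\}}{\rho-r(x,\sigma)}\;r(x,\sigma)\qquad\text{for all }x\in X\text{ with }r(x,\sigma)<\rho,\tag{1}$$
under either of the following assumptions on the sets $F_1^X$ with $d(\sigma_1,\sigma)<\rho$.

(a) They have the same Euler characteristic (with compact supports), and the data are definable in an o-minimal structure, e.g., $X$ is semialgebraic and $T$ is finite. Boundedness is not required (Theorem 1).

(b) They lie in a common bounded set and are homeomorphic to one compact topological manifold, with or without boundary. Here $X$ is any closed set and the coefficients are arbitrary (Theorem 3).

A compact convex set has Euler characteristic 1 if it is nonempty and 0 otherwise. Hence, for a compact convex $X$ and a consistent $\sigma$, the largest $\rho$ in (a) is the distance to inconsistency, and (1) is an estimate of Renegar's type. Case (a) also covers sets $X$ described by polynomial, complementarity, cardinality, rank or Boolean constraints, with no constraint qualification.

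It is observed in [2] that the coefficients of a model cannot always be perturbed independently. Theorem 2 considers definable generalized equations whose right-hand side is free and whose matrix perturbation ranges over a linear space. A constant Euler characteristic forces lower semicontinuity for all such equations exactly when the space is transitive, and then an error bound holds as well. The symmetric matrices form such a space, which gives a result on stationary points (Corollary 1).

The closest earlier results are those of Guddat, Jongen and Rückmann [11] and of Jongen, Twilt and Weber [13]. For differentiable data and compact feasible sets, they characterize topological stability by the Mangasarian–Fromovitz condition; see [12] for complementarity constraints. Those papers admit nonlinear perturbations, so that a degenerate point can be modified locally. Here $X$ is fixed and may be nonsmooth. Moreover, a linear perturbation acts everywhere at once, and changes of topology at different places might compensate each other. The main task is to exclude such compensation.

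Several ideas come from elsewhere. Computing the Euler characteristic of an incidence set in two ways is the basic device of the Euler calculus of Viro [22] and Schapira [20]. Deducing geometry from the topology of plane sections goes back to Aumann [3]. Testing normal directions with half-open sets belongs to microlocal sheaf theory ([14], [15]), which Vichery [21] related to subdifferentials. Euler characteristics also appear in [16], in the different problem of passing from metric to strong metric regularity.

Section 2 fixes the notation and reduces (1) to the absence of critical perturbations. Section 3 shows how the topology detects these perturbations. Sections 4 and 5 treat definable and arbitrary closed constraint sets, respectively.

## 2 Preliminaries

We denote by $\|\cdot\|_*$ the dual of a norm, and by $N_G(p)$ the limiting normal cone to a closed set $G$ at $p$. We use two facts from [19, 6.16, 6.18 and 8.15].

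(N1) Every $v\in N_G(p)$ is a limit of proximal normals $v_j$ at points $p_j\to p$ of $G$. This means that, for some $L_j>0$, $v_j'(q-p_j)\le L_j\|q-p_j\|_2^2$ for all $q\in G$.

(N2) If a finite convex function $h$ has a local minimum on $G$ at $p$, then $-v\in N_G(p)$ for some $v\in\partial h(p)$.

Let $G\subset\mathbb R^n\times\mathbb R^m$ be closed, and let $\mathcal M$ be a linear space of $m\times n$ matrices. Let $\mathcal L$ be the space of affine mappings $\ell(x)=Mx+c$, with $M\in\mathcal M$ and $c\in\mathbb R^m$. For $\ell\in\mathcal L$, $p=(x,w)$ and $Q\subset\mathcal L$ we put
$$S(\ell):=\{x\mid (x,\ell(x))\in G\},\qquad G_\ell:=\{(x,w)\in G\mid w=\ell(x)\},$$
$$A_p:=\{\ell\in\mathcal L\mid \ell(x)=w\},\qquad \Gamma(Q):=\{(\ell,p)\mid \ell\in Q,\ p\in G_\ell\},\qquad U(Q):=\bigcup_{\ell\in Q}G_\ell .$$
If $G$ is the graph of a set-valued mapping $\Phi$, then $S(\ell)$ is the solution set of the generalized equation $\ell(x)\in\Phi(x)$. It is homeomorphic to $G_\ell$.

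We call $\ell$ *critical* if $(-M'y,y)\in N_G(p)$ for some $p\in G_\ell$ and some $y\ne0$. The space $\mathcal M$ is *transitive* if, for all nonzero $x$ and $y$, some $M\in\mathcal M$ satisfies $y'Mx\ne0$.

Given norms on $\mathbb R^n$ and $\mathbb R^m$, we use the operator norm for matrices and define $\|\ell\|:=\max\{\|M\|,\|c\|\}$ and
$$\tau:=\min_{\|x\|=\|y\|_*=1}\ \max\{y'Mx\mid M\in\mathcal M,\ \|M\|\le1\}.$$
Then $\tau\le1$, and $\tau>0$ if and only if $\mathcal M$ is transitive. The first lemma is a standard estimate of the kind used in radius theorems [6].

**Lemma 1** *Assume that no $\ell\in\mathcal L$ with $\|\ell\|<\rho$ is critical. If $(x^0,w^0)\in G$ and $r:=\|w^0\|<\tau\rho$, then*
$$d(x^0,S(0))\le\frac{\max\{1,\|x^0\|\}}{\tau\rho-r}\,r .$$

**Proof:** Take $0<\theta<(\tau\rho-r)/\max\{1,\|x^0\|\}$. Let $(x^1,w^1)$ minimize $\|w\|+\theta\|x-x^0\|$ on $G$. The minimum value is at most $r$.

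Suppose that $w^1\neq0$. By (N2), $-(u,y)\in N_G(x^1,w^1)$ for some $u,y$ with $\|u\|_*\le\theta$ and $\|y\|_*=1$. The compact convex set $\{M'y\mid M\in\mathcal M,\|M\|\le1\}$ has support function at least $\tau\|\cdot\|$, so it contains the dual ball of radius $\tau$. Hence $M'y=-u$ for some $M\in\mathcal M$ with $\|M\|\le\theta/\tau<\rho$. The mapping $\ell(x):=w^1+M(x-x^1)$ is critical, and
$$\|\ell(0)\|\le\|w^1\|+\frac\theta\tau\left(\|x^1-x^0\|+\|x^0\|\right)\le\frac{r+\theta\|x^0\|}{\tau}<\rho .$$
This contradicts the assumption. So $x^1\in S(0)$ and $\|x^1-x^0\|\le r/\theta$. Now let $\theta$ tend to its upper bound. $\square$

To apply this to $\sigma$, fix $x^0\in X$ with $0<r:=r(x^0,\sigma)<\rho$; for $r=0$, (1) is trivial. Put $e_t:=1$ for $t\in W$ and $e_t:=(b_t-a_t'x^0)/r$ for $t\in E$, and consider the closed set
$$G:=\{(x,w)\in X\times\mathbb R\mid a_t'x+e_tw\ge b_t,\ t\in W;\ a_t'x+e_tw=b_t,\ t\in E\}.\tag{2}$$
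We take $m=1$, $\mathcal M=\mathbb R^{1\times n}$ and the norm $\|\cdot\|_1$ on $\mathbb R^n$, so that $\tau=1$.

**Lemma 2** *For the set (2), each $S(\ell)$ is the feasible set of a system $\sigma_1$ with $d(\sigma_1,\sigma)\le\|\ell\|$. If no $\ell$ with $\|\ell\|<\rho$ is critical, then (1) holds at $x^0$.*

**Proof:** For $\ell(x)=u'x+c$, take the system with coefficients $(a_t+e_tu,\ b_t-e_tc)$, and note that $|e_t|\le1$. Since $(x^0,r)\in G$ and $S(0)=F^X$, the second statement follows from Lemma 1. $\square$

We denote by $H^*$ sheaf cohomology with coefficients in $\mathbb Z_2$, and by $H_c^*$ its version with compact supports. They are applied to locally compact subsets of Euclidean spaces. The following facts can be found in [5, Chapters II–IV]. The last two come from the Leray spectral sequence.

(H1) If $A$ is closed in $B$, there is a natural exact sequence
$$\cdots\to H_c^q(B\setminus A)\to H_c^q(B)\to H_c^q(A)\to H^{q+1}_c(B\setminus A)\to\cdots.$$
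If $A$ is compact, $H^*(A)$ is its Čech cohomology. It is countable, and it is the direct limit of the cohomologies of the compact neighborhoods of $A$ in $B$.

(H2) Let $f:A\to B$ be continuous. If $H_c^*$ vanishes on every fiber, then $H_c^*(A)=0$. If $A$ is compact and every fiber is nonempty and convex, then $f^*:H^*(B)\to H^*(A)$ is bijective.

(H3) Let $G$ be compact. The Leray sheaf $\mathcal H$ of the proper projection $\Gamma(\mathcal L)\to\mathcal L$ has stalk $H^*(G_\ell)$ at $\ell$. A cohomology class of a compact set containing $U(Q)$ defines, by restriction, a section of $\mathcal H$ over $Q$. If $\mathcal H$ is locally constant on a compact contractible semialgebraic set $Q$, then $H^*(\Gamma(Q))\to H^*(G_\ell)$ is bijective for all $\ell\in Q$.

When the set $Q$ in the last statement is convex, so are the fibers of $\Gamma(Q)\to U(Q)$. Then (H2) shows that
$$H^*(U(Q))\to H^*(G_\ell)\ \text{ is bijective for all }\ell\in Q.\tag{3}$$

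*Definable* means definable in a fixed o-minimal expansion of the real field [7]; the reader may think of semialgebraic sets. The Euler characteristic of a definable set $A$ is $\chi(A):=\sum_C(-1)^{\dim C}$, where $C$ runs over a partition of $A$ into cells. It has the following properties ([7, Chapter 4], [4]).

(E1) $\chi$ is additive over finite disjoint unions. If all the fibers of a definable mapping $A\to B$ have Euler characteristic $k$, then $\chi(A)=k\chi(B)$.

(E2) If $A$ is locally compact, then $\chi(A)=\sum_q(-1)^q\dim H_c^q(A)$. In particular, $\chi$ is a homeomorphism invariant of closed definable sets and a homotopy invariant of compact ones.

## 3 Critical perturbations

The next lemma is the basis of the paper. It produces a family of perturbations which singles out one point of $G$, whatever the shape of $G$ elsewhere.

**Lemma 3** *Let $G$ be closed, let $\mathcal M$ be transitive, and let $\bar\ell$ be critical. For every neighborhood of $\bar\ell$ in $\mathcal L$ there are compact contractible semialgebraic sets $Q'\subset Q$ in that neighborhood, and a point $p_0\in G$, such that:*

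*(i) $(Q\setminus Q')\cap A_{p_0}$ is homeomorphic to an open ball;*

*(ii) for all $p\in G\setminus\{p_0\}$, $Q'\cap A_p$ is a deformation retract of $Q\cap A_p$ (both sets may be empty).*

**Proof:** We use Euclidean norms for vectors and the Frobenius norm for matrices.

Let $\bar M$ be the linear part of $\bar\ell$, and let $(-\bar M'y,y)\in N_G(\bar p)$, with $\bar p\in G_{\bar\ell}$ and $y\ne0$. By (N1), this vector is a limit of proximal normals $(u_j,y_j)$ at points $(x_j,w_j)\to\bar p$. By transitivity, $M\mapsto M'y$ maps $\mathcal M$ onto $\mathbb R^n$. So, for large $j$, there are $M_j\in\mathcal M$ with $M_j'y_j=-u_j$ and $M_j\to\bar M$. The mappings $\ell_j(x):=w_j+M_j(x-x_j)$ converge to $\bar\ell$.

Fix a large $j$ and make the change of variables $(x,w)\mapsto(x-x_j,w-\ell_j(x))$, which induces an affine bijection of $\mathcal L$. We may thus assume that $\bar\ell=0$, that $p_0:=(0,0)\in G$, and that, for a unit vector $y$ and some $L>0$,
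$$y'w\le L\left(\|x\|^2+\|w\|^2\right)\quad\text{for all }(x,w)\in G.\tag{4}$$

Let $P(z,x)$ be the orthogonal projection of $zx'$ on $\mathcal M$, so that $\langle P(z,x),M\rangle=z'Mx$ for $M\in\mathcal M$. By transitivity, there is $\kappa\in(0,1]$ such that $\|P(z,x)\|\ge\kappa\|z\|\|x\|$ for all $z,x$. Put $\lambda:=2L$ and $\mu:=\kappa^2/(32L)$. For $\eta>0$ and $\ell=(M,c)$, define
$$q_1:=\lambda\|c\|^2-y'c,\qquad q_2:=y'c+\mu\|M\|^2-\eta,$$
$$Q:=\{q_1\le0,\ q_2\le0\},\qquad Q':=Q\cap\{q_2=0\}.$$

On $Q$ we have $\lambda\|c\|^2+\mu\|M\|^2\le\eta$. We choose $\eta$ so small that $Q$ lies in the given neighborhood and
$$\|M\|\le1,\qquad 2\lambda\|c\|\le\kappa/4\qquad\text{on }Q.\tag{5}$$
The set $Q$ is compact and convex, and contains $0$. Within $Q$, moving $c$ in the direction $y$ decreases $q_1$ and increases $q_2$ at unit speed. This deforms $Q$ onto $Q'$, so $Q'$ is contractible too.

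Let $p=(x,w)\in G$, and parametrize $A_p$ by $M\in\mathcal M$, with $c=w-Mx$.

First we assume that $x=0$. If $Q\cap A_p\neq\emptyset$, then $\lambda\|w\|^2\le y'w\le L\|w\|^2$, so $p=p_0$. Moreover $(Q\setminus Q')\cap A_{p_0}=\{M\mid\mu\|M\|^2<\eta\}$, which proves (i).

Now we assume that $x\ne0$. The gradients of $q_1$ and $q_2$ as functions of $M$ are
$$\nabla q_1=P(y-2\lambda c,x),\qquad\nabla q_2=2\mu M-P(y,x).$$
We claim that
$$(1-\alpha)\nabla q_1\ne\alpha\nabla q_2\quad\text{on }Q\cap A_p,\ \text{ for all }\alpha\in[0,1].\tag{6}$$
Otherwise $2\alpha\mu M=P(z,x)$ at some point, where $z:=y-2(1-\alpha)\lambda c$. By (5), $\|z-y\|\le\kappa/4$, so $\|P(z,x)\|\ge\frac34\kappa\|x\|>0$. Hence $M$ is a positive multiple of $P(z,x)$ and $\|M\|\ge3\kappa\|x\|/(8\mu)$. Therefore
$$y'Mx\ge\|P(z,x)\|\|M\|-\frac\kappa4\|M\|\|x\|\ge\frac\kappa2\|M\|\|x\|\ge6L\|x\|^2 .$$
Since $q_1\le0$, we get
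$$y'w=y'c+y'Mx\ge2L\|c\|^2+6L\|x\|^2.$$
On the other hand, (4) and $\|M\|\le1$ give $y'w\le2L\|c\|^2+3L\|x\|^2$. This contradiction proves (6).

By (6), the vector field
$$\frac{\nabla q_2}{\|\nabla q_2\|}-\frac{\nabla q_1}{\|\nabla q_1\|}$$
is smooth near the compact set $Q\cap A_p$. Along it $q_1$ decreases and $q_2$ increases, at rates bounded away from zero on that set. A trajectory starting in $Q\cap A_p$ therefore stays there until it reaches $\{q_2=0\}$. It does so transversally, at a finite time which depends continuously on the starting point. This proves (ii). $\square$

**Proposition 1** *Let $G$ be closed, let $\mathcal M$ be transitive, and let $\Omega\subset\mathcal L$ be open. Then $\Omega$ contains no critical element in either of these cases:*

*(i) $G$ is definable and $\chi(G_\ell)$ is constant on $\Omega$.*

*(ii) $G$ is compact and $\mathcal H$ is locally constant on $\Omega$.*

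**Proof:** Assume the contrary, and take $Q'\subset Q\subset\Omega$ and $p_0$ from Lemma 3. Let $\Gamma:=\Gamma(Q\setminus Q')$. The fiber of $\Gamma$ over $p\in G$ is $(Q\setminus Q')\cap A_p$. It is homeomorphic to an open ball for $p=p_0$. For $p\ne p_0$ it has $H_c^*=0$, by (H1).

(i) We have $\chi(Q\setminus Q')=1-1=0$, so projecting $\Gamma$ on $Q\setminus Q'$ gives $\chi(\Gamma)=0$. Projecting on $G$, the part of $\Gamma$ over $G\setminus\{p_0\}$ has Euler characteristic $0$, and the fiber over $p_0$ has Euler characteristic $\pm1$. So $\chi(\Gamma)=\pm1$, a contradiction.

(ii) By (H3), $H^*(\Gamma(Q))\to H^*(\Gamma(Q'))$ is bijective, so $H_c^*(\Gamma)=0$. By (H2), the open part of $\Gamma$ over $G\setminus\{p_0\}$ also has $H_c^*=0$. By (H1), so does the fiber over $p_0$, which is false for an open ball. $\square$

## 4 Definable constraint sets

**Theorem 1** *Assume that the closed set $X$ and the sets $\{(a_t,b_t),t\in W\}$ and $\{(a_t,b_t),t\in E\}$ are definable. If $\chi(F_1^X)=\chi(F^X)$ whenever $d(\sigma_1,\sigma)<\rho$ and $F_1^X$ is definable, then (1) holds. In particular, (1) holds if these sets are all homeomorphic to $F^X$.*

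**Proof:** The set (2) is definable, and so are the sets $S(\ell)$. By Lemma 2, $\chi(G_\ell)=\chi(F^X)$ for $\|\ell\|<\rho$. By Proposition 1(i), none of these $\ell$ is critical, and Lemma 2 gives (1). The last statement follows from (E2). $\square$

Stable consistency cannot replace the assumption on $\chi$, and the constant in (1) cannot be improved.

**Example 1** Let $X=\{x\in\mathbb R^3\mid x_3=x_1x_2\}$ and $\sigma=\{x_3=0\}$. Every affine function close to $x_3$ has opposite signs at the points $(1,1,1)$ and $(1,-1,-1)$ of the connected set $X$. So $\sigma$ is stably consistent. Yet, for $h>0$, the point $(h,h,h^2)\in X$ has residual $h^2$ and lies at distance at least $h$ from $F^X$.

**Example 2** Let $X=\mathbb R$ and $\sigma=\{x=0\}$. Every system at distance less than $\rho=1$ has exactly one solution. The two sides of (1) are $|x|$ and $|x|/(1-|x|)$, and their ratio tends to 1 as $x\to0$.

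We turn to perturbations whose entries are tied. For a finite system, take $m=|T|$ and
$$G=\{(x,w)\in X\times\mathbb R^m\mid a_t'x+w_t\ge b_t,\ t\in W;\ a_t'x+w_t=b_t,\ t\in E\}.$$
Then $S(\ell)$ is the feasible set obtained by adding $M\in\mathcal M$ to the coefficient matrix and subtracting $c$ from the right-hand side. The next result applies to this $G$ and to every other closed definable one.

**Theorem 2** *For a linear space $\mathcal M$ of $m\times n$ matrices, the following conditions are equivalent:*

*(i) $\mathcal M$ is transitive.*

*(ii) For every closed definable $G\subset\mathbb R^n\times\mathbb R^m$ such that $\chi(S(\ell))$ is constant near $0\in\mathcal L$, the mapping $S$ is lower semicontinuous at $0$.*

*Moreover, if (i) holds, $G$ is closed and definable, and $\chi(S(\ell))$ is constant for $\|\ell\|<\rho$, then*
$$d(x,S(\ell))\le\frac{\max\{1,\|x\|\}\,\|w-\ell(x)\|}{\tau(\rho-\|\ell\|)-\|w-\ell(x)\|}\tag{7}$$
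*for all $(x,w)\in G$ and $\ell\in\mathcal L$ such that the denominator is positive.*

**Proof:** Assume (i). Applying Proposition 1(i) and Lemma 1 to the set $\{(x,w-\ell(x))\mid(x,w)\in G\}$, with radius $\rho-\|\ell\|$, gives (7). Taking $w=0$ and letting $\ell\to0$ gives (ii).

Now assume that (i) fails, so that $y'Mv=0$ for all $M\in\mathcal M$ and some nonzero $y$ and $v$. Consider the closed semialgebraic set
$$G:=\{(0,w)\mid y'w=0\}\cup\{((1\pm y'w)v,\,w)\mid w\in\mathbb R^m\}.$$
Every $x\in S(\ell)$ is a multiple of $v$, so $y'\ell(x)=y'c$. Hence $S(\ell)=\{0,v\}$ if $y'c=0$, and $S(\ell)=\{(1\pm y'c)v\}$ otherwise. All these sets have two elements. But $0\in S(0)$ is not approached by solutions as $c\to0$ with $y'c\ne0$, so (ii) fails. $\square$

The Hankel matrices form a transitive space of dimension only $m+n-1$, because a product of nonzero polynomials is nonzero. The symmetric matrices are transitive with $\tau=1$ for Euclidean norms, because any unit vector is mapped to any other by a reflection.

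In the next result, the stationary points of a function are the zeros of its limiting subdifferential $\partial f$.

**Corollary 1** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be semialgebraic and continuous on its nonempty closed domain. Assume that the set of stationary points of $f(x)-\frac12x'Mx-c'x$ has the same Euler characteristic $k$ for all small $c$ and all small symmetric $M$. Then, for $c$ near $0$, the function $f(x)-c'x$ has exactly $k$ stationary points, and they are given by $k$ Lipschitz functions of $c$.*

**Proof:** The graph $G$ of $\partial f$ is closed and semialgebraic, so (7) holds. We identify $c$ with the corresponding constant mapping. Since $\dim G\le n$ by [8], the set $S(c)$ is finite for a dense set of vectors $c$. For those which are small, it has $k$ elements.

By (7), $S$ is lower semicontinuous near $0$. So every $S(c)$ with $c$ small has at most $k$ elements, and then exactly $k$, since its Euler characteristic is $k$. Thus each point of $S(0)$ has exactly one nearby point in $S(c)$, and by (7) this point is a Lipschitz function of $c$. $\square$

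## 5 Arbitrary closed constraint sets

Without definability, (E1) is not available. We shall prove instead that $\mathcal H$ is locally constant, although the assumption only provides unrelated homeomorphisms. In this section $m=1$, the set $G$ is compact, and $\mathcal L$ is the space of all real affine functions, identified with Euclidean $\mathbb R^{n+1}$. Manifolds are topological and may be disconnected or have a boundary. Finite sets count as manifolds of dimension 0.

Let $\mathcal H$ be locally constant on an open Euclidean ball $C$, and let $\ell_1$ be a boundary point of $C$. The space $\mathcal H(C)$ of sections over $C$ is isomorphic to $H^*(G_\ell)$ for each $\ell\in C$. An element of the stalk at $\ell_1$ is represented by a section over a small ball around $\ell_1$. Its restriction to the intersection of this ball with $C$ extends uniquely to $C$. This defines a graded linear mapping
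$$\operatorname{sp}:H^*(G_{\ell_1})\to\mathcal H(C).$$
Replacing $C$ with a smaller ball internally tangent at $\ell_1$ does not change this mapping.

**Lemma 4** *If $G_{\ell_1}$ is a compact manifold and $G_\ell$ is homeomorphic to it for all $\ell\in C$, then $\operatorname{sp}$ is bijective.*

**Proof:** (i) First we make two observations which hold for any compact $G$ such that $\mathcal H$ is locally constant on $C$.

The sets $A_p$, $p\in G_{\ell_1}$, are distinct hyperplanes through $\ell_1$. All of them meet $C$, except at most one which is tangent to $C$. We call the corresponding point $p_0$ *exceptional*. For a closed ball $Q\subset C$, the condition that $A_p$ meets the interior of $Q$ is open in $p$. Hence every compact $K\subset G_{\ell_1}$ without an exceptional point has a neighborhood in $G$ contained in $U(Q)$, for some closed ball $Q\subset C$.

*A class in the kernel of $\operatorname{sp}$ vanishes on every such $K$.* Indeed, extend the class to a compact neighborhood $V$ of $G_{\ell_1}$, and shrink $C$ so that $U(C)\subset V$. The class vanishes on $G_\ell$ for $\ell\in C$. By (3), it vanishes on $U(Q)$ for all closed balls $Q\subset C$, and so on $K$.

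*If there is no exceptional point, $\operatorname{sp}$ is bijective.* Injectivity follows by taking $K=G_{\ell_1}$. For surjectivity, choose $Q$ such that $U(Q)$ is a neighborhood of $G_{\ell_1}$. Then $U(D)\subset U(Q)$ for some open ball $D$ around $\ell_1$. Enlarge $Q$ within $C$ so that it contains some $\ell_2\in D$. By (3), every class of $G_{\ell_2}$ extends to $U(Q)$. It therefore comes from a section over $D$, and lies in the image of $\operatorname{sp}$.

(ii) Now we assume that there is an exceptional point $p_0$. Let $Y$ be the component of $G_{\ell_1}$ containing it, and let $k:=\dim Y$. Choose disjoint compact neighborhoods $G^1$ of $Y$ and $G^2$ of $G_{\ell_1}\setminus Y$ in $G$. After shrinking $C$, we have $G_\ell=G^1_\ell\cup G^2_\ell$ on a neighborhood of the closure of $C$. Then $\mathcal H$ and $\operatorname{sp}$ split as direct sums, and both summands of $\mathcal H$ are locally constant on $C$.

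By (i), $\operatorname{sp}$ is bijective for $G^2$. Hence, for $\ell\in C$, the $k$-manifold $G^1_\ell$ has the same Betti numbers as $Y$. Replacing $G$ with $G^1$, we may assume that $G_{\ell_1}=Y$ and that the sets $G_\ell$, $\ell\in C$, are connected compact $k$-manifolds with the Betti numbers of $Y$. In each degree it is then enough to prove injectivity or surjectivity.

If $k=0$, all these sets are singletons and the result is clear. Let $k\ge1$, and let $K$ be the complement in $Y$ of an open coordinate ball or half-ball around $p_0$. The kernel of $H^*(Y)\to H^*(K)$ is the image of $H_c^*(Y\setminus K)$. It is zero except in degree $k$ when $Y$ has no boundary. By (i), only this case remains. In it, $H^k(G_\ell)=\mathbb Z_2$ for $\ell\in C$, so $G_\ell$ has no boundary either.

(iii) Finally we prove that $\operatorname{sp}$ is surjective in degree $k$ in this remaining case.

After a change of variables as in Lemma 3, we have $\ell_1=0$ and $p_0=(0,0)$. Since $Y$ is not contractible, it is not star-shaped about $p_0$. So there are linear coordinates $x=(\xi,\zeta)\in\mathbb R\times\mathbb R^{n-1}$ such that, writing points as $(\xi,\zeta,w)$,
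$$(1,0,0)\notin G,\qquad(\xi_1,0,0)\in G\ \text{ for some }\xi_1>1 .$$
Now $C$ is an ellipsoid tangent at $0$ to $A_{p_0}=\{\ell\mid\ell(0)=0\}$. Changing the sign of $w$ if necessary, there is $\kappa>0$ such that $C$ contains every function $u'x+c$ with $\|u\|_2^2+c^2<\kappa c$.

Let $R$ be a bound for $|\xi-1|$ on $G$. Take $\delta>0$ small and put $\varepsilon:=\delta^{2/3}$. Since $\varepsilon^2/\delta\to0$ as $\delta\to0$, we may assume that $C$ contains all the functions
$$c-\gamma\xi+\varepsilon v'\zeta,\qquad\delta\le c\le(R+2)\delta,\quad\gamma\in\{0,\delta\},\quad\|v\|_\infty\le1.\tag{8}$$
Since $\delta/\varepsilon\to0$, we may also assume that
$$G\text{ has no point with }\ \xi=1,\quad 0\le w\le\delta,\quad\varepsilon\|\zeta\|_1\le(R+2)\delta.\tag{9}$$
We identify numbers with constant functions, put $g(x):=\delta(1-\xi)$, and define
$$O:=\{(x,w)\in G\mid\xi>1,\ g(x)\le w\le\delta,\ w+\varepsilon\|\zeta\|_1<(R+2)\delta\}.$$

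We claim that $O\cap G_\delta\ne\emptyset$. Maximize the concave function $h:=w-g(x)-\varepsilon\|\zeta\|_1$ on $G\cap\{\xi\ge1,\ w\le\delta\}$. Evaluating at $(\xi_1,0,0)$ shows that the maximum $h^*$ is positive, and clearly $h^*\le(R+1)\delta$. At a maximizer,
$$\varepsilon\|\zeta\|_1<w-g(x)\le(R+1)\delta,$$
so $\xi>1$ by (9). If $w<\delta$, the point is a local maximizer of $h$ on $G$. By (N2), $(\delta,-\varepsilon v,1)$ is then a normal to $G$ there, for some $v$ with $\|v\|_\infty\le1$ and $v'\zeta=\|\zeta\|_1$ at that point. So the affine function $h^*+g(x)+\varepsilon v'\zeta$ is critical. It has the form (8), which contradicts Proposition 1(ii). Hence $w=\delta$, and the maximizer belongs to $O\cap G_\delta$.

Next we claim that $H_c^*(O\setminus G_\delta)=0$. Let $Q'$ be the convex hull of the constant $\delta$ and the functions $(R+2)\delta+\varepsilon v'\zeta$, $\|v\|_\infty\le1$. Let $Q$ be the convex hull of $Q'\cup\{g\}$. These polytopes lie in $C$, so $H_c^*(U(Q)\setminus U(Q'))=0$ by (3) and (H1). The set $U(Q)\setminus U(Q')$ is the disjoint union of its two relatively open subsets
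$$G\cap\Big\{g(x)\le w<\min_{\ell\in Q'}\ell(x)\Big\}\quad\text{and}\quad G\cap\Big\{\max_{\ell\in Q'}\ell(x)<w\le g(x)\Big\}.$$
By (9), the first has no point with $\xi=1$, and its part with $\xi>1$ is $O\setminus G_\delta$. So $O\setminus G_\delta$ is open and closed in $U(Q)\setminus U(Q')$, which proves the claim.

The set $O\cap G_\delta$ is a nonempty open subset of $G_\delta$, a connected compact $k$-manifold without boundary. By Poincaré duality, the generator $\omega$ of $H^k(G_\delta)$ comes from $H_c^k(O\cap G_\delta)$. By the second claim, it comes from $H_c^k(O)$. The set $O\cap\{w\ge0\}$ is closed in $O$ and open in $U([0,\delta])=G\cap\{0\le w\le\delta\}$. Restricting to it and extending by zero, we obtain a class of $U([0,\delta])$ whose restriction to $G_\delta$ is $\omega$.

This class defines a section of $\mathcal H$ over the segment $[0,\delta]$. Since $(0,\delta]\subset C$, the mapping $\operatorname{sp}$ sends its value at $0$ to the section with value $\omega$ at $\delta$. $\square$

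**Proposition 2** *Let $G\subset\mathbb R^n\times\mathbb R$ be compact and let $\Omega\subset\mathcal L$ be open. If the sets $G_\ell$, $\ell\in\Omega$, are all homeomorphic to one compact manifold, then $\mathcal H$ is locally constant on $\Omega$.*

**Proof:** Let $\nu$ be the common finite dimension of the stalks. Let $B$ be the set of points of $\Omega$ near which $\mathcal H$ is not constant. It is closed in $\Omega$, and we suppose that $B\ne\emptyset$.

Consider the pairs $(V,\alpha)$, where $V$ is the intersection of $G$ with a finite union of closed rational boxes and $\alpha$ is a $\nu$-tuple of elements of $H^*(V)$. By (H1), there are countably many such pairs. Let $\Omega_V$ be the open set of those $\ell\in\Omega$ for which $V$ is a neighborhood of $G_\ell$ in $G$. Let $\Omega_{V,\alpha}\subset\Omega_V$ be the subset where $\alpha$ restricts to a basis of $H^*(G_\ell)$.

The zero set of a section of a sheaf is open. Hence linear dependence is an open condition, and $\Omega_{V,\alpha}$ is closed in $\Omega_V$. In particular, it is a countable union of closed sets. By (H1), the sets $\Omega_{V,\alpha}$ cover $\Omega$. Baire's theorem, applied to the locally compact space $B$, gives a pair $(V,\alpha)$ and an open ball $D\subset\Omega_V$, centered at a point of $B$, such that $B\cap D\subset\Omega_{V,\alpha}$.

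Let $D'$ be the concentric ball of half the radius, and take $\ell\in D'\setminus B$. The largest open ball $C$ centered at $\ell$ and disjoint from $B$ has its closure in $D$, and it has a boundary point $\ell_1\in B$. Then $\alpha$ gives a basis of the stalk at $\ell_1$. By Lemma 4, it gives a basis at $\ell$.

Thus $\alpha$ gives a basis at every point of $D'$, so $\mathcal H$ is constant on $D'$. This is impossible, because the center of $D'$ belongs to $B$. $\square$

**Theorem 3** *Let $X$ be any closed set and let $\sigma$ be any system. Assume that the sets $F_1^X$ with $d(\sigma_1,\sigma)<\rho$ lie in a common bounded set and are all homeomorphic to one compact topological manifold, with or without boundary. Then (1) holds.*

**Proof:** Let $G$ be the set (2), and let $\Omega:=\{\ell\mid\|\ell\|<\rho\}$. By Lemma 2, the sets $G_\ell$, $\ell\in\Omega$, are homeomorphic to the given manifold, and $U(\Omega)$ is bounded. Intersect $G$ with a closed ball containing $U(\Omega)$ in its interior. This makes $G$ compact, and changes neither these sets $G_\ell$ nor the critical elements of $\Omega$. By Propositions 2 and 1(ii), no element of $\Omega$ is critical, and Lemma 2 gives (1). $\square$

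Both theorems yield a bound which is global in $x$ and uniform in the perturbed system.

**Corollary 2** *Under the assumptions of Theorem 1 or of Theorem 3, let $\hat x\in F^X$. If $d(\sigma_1,\sigma)\le\rho/(4+4\|\hat x\|_1)$, then*
$$d(x,F_1^X)\le\frac4\rho\left(1+\|x\|_1+2\|\hat x\|_1\right)r(x,\sigma_1)\quad\text{for all }x\in X,$$
*where, in the case of Theorem 1, we assume in addition that $T$ is finite. In particular, $\sigma$ is stably consistent and the feasible set mapping is lower semicontinuous at $\sigma$.*

**Proof:** The assumptions of the corresponding theorem hold at $\sigma_1$ with radius $3\rho/4$. If $r(x,\sigma_1)\le\rho/4$, then (1) gives
$$d(x,F_1^X)\le\frac2\rho\max\{1,\|x\|_1\}\,r(x,\sigma_1).$$
This applies to $\hat x$, because $r(\hat x,\sigma_1)\le(1+\|\hat x\|_1)\,d(\sigma_1,\sigma)\le\rho/4$. It gives the last statement, and also $d(\hat x,F_1^X)\le\frac12\max\{1,\|\hat x\|_1\}$. Hence $d(x,F_1^X)\le1+\|x\|_1+2\|\hat x\|_1$ for all $x$, which settles the case $r(x,\sigma_1)>\rho/4$. $\square$

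The last two examples show that the converse fails, and that topological stability is not sufficient without some further assumption.

**Example 3** Let $X=\{x\in\mathbb R^2\mid|x_1|=|x_2|\}$ and $\sigma=\{x_2=0\}$. Each of the two lines forming $X$ is transversal to the nominal one, so a Lipschitz error bound holds uniformly near $\sigma$. However, $\sigma$ has one solution, while $\{x_2=h\}$ has two for every $h\ne0$.

**Example 4** Let $K=\{0\}\cup\{1/j,\ j=1,2,\dots\}$, $X=(K\times\mathbb R)\cup\{(2,0)\}$ and $\sigma=\{x_2=0\}$. The nearby feasible sets are uniformly bounded. They are all homeomorphic to $K$, because adding an isolated point to $K$ does not change its topological type. Lower semicontinuity fails at $(2,0)$, and so does every error bound uniform near $\sigma$.

We do not know whether the manifold in Theorem 3 can be replaced with an arbitrary compact polyhedron.
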